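# A Short Convergence Proof for the Split Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Krejić, Malaspina and Swaenen for the Levenberg-Marquardt method with splitting. The proof uses two elementary bounds on the search direction and the mean value theorem. It shows that every accumulation point is stationary as soon as the residuals are continuously differentiable, so two hypotheses of the original theorem can be dropped. We also recover the original local theorem, whose hypothesis turns out to be degenerate, and prove local linear convergence under a weaker condition that does not involve sparsity.

## 1 Introduction

Let $R:\mathbb{R}^N\to\mathbb{R}^m$ be a vector of residuals with Jacobian $J$. This paper concerns the least squares problem

$$\min_{x\in\mathbb{R}^N}F(x),\qquad F(x)=\tfrac12\|R(x)\|^2. \tag{1}$$

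In applications such as network adjustment, $N$ is large and the variables fall into loosely coupled groups. For such problems Krejić, Malaspina and Swaenen [7] introduced the Levenberg-Marquardt method with splitting (LMS), which solves one small linear system per group. Its damping parameter $\mu_k$ is computed, in the spirit of [6], from a running estimate $\ell_k\ge\ell_{\min}$ of the Lipschitz constant of $J$.

The main convergence result [7, Theorem 2] states that every accumulation point of the iterates is stationary, provided that $J$ is Lipschitz continuous and $\ell_{\min}>0$. The proof goes through nine lemmas. It expands $\|R\|^2$ along the search direction, reduces the Armijo condition to the sign of a quartic polynomial in $\mu_k$, bounds the roots of that polynomial, and derives a uniform lower bound on the step size. For $\ell_{\min}=0$ the conclusion is weaker: a bounded sequence of iterates has at least one stationary accumulation point [7, Theorem 1]. Statement numbers and comparisons refer to the arXiv version of [7].

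We know of no other proof for this method. In [5] a parallel method for the same problems is analysed more briefly, but its global theorem takes the damping parameter to be a continuous function of the current iterate. In LMS, $\mu_k$ depends on the whole history and could a priori be unbounded along a convergent subsequence. For the same reason the textbook theorem on gradient related directions [3, Section 1.2] does not apply directly. In [2] local convergence for problems with nonzero residual is studied under an error bound, and both [4] and the local result [7, Theorem 3] follow that analysis.

Our proof treats $1/\ell_k$ as a trust-region radius. A nonstationary accumulation point would attract the whole sequence. Near such a point all short steps pass the Armijo test, so $\ell_k$ would stay bounded, and $F$ would then drop by a fixed amount infinitely often. This pattern is classical for trust-region methods [10], and the attraction step is a simple case of the path-length argument used in [1]. Our contribution is to show that it applies to LMS, where it removes the need for the expansion, the polynomial and the step size bound. Theorem 1 below contains both global theorems of [7] and needs neither Lipschitz continuity nor $\ell_{\min}>0$.

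Section 2 recalls the splitting and Section 3 the algorithm. The main theorem is proved in Subsection 4.1, and local convergence is treated separately in Subsection 4.2.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathcal B(x,r)$ is an open ball, and $g=\nabla F=J^\top R$. Values at the iterate $x^k$ are written $F_k,R_k,J_k,g^k$, and so on.

## 2 Nearly Separable Problems

Fix a partition of the variables into $K$ groups, and let $J=(J^{(1)},\dots,J^{(K)})$ be the corresponding partition of the columns of the Jacobian. Write

$$J^\top J=H+B,\qquad H=\operatorname{diag}\big((J^{(1)})^\top J^{(1)},\dots,(J^{(K)})^\top J^{(K)}\big).$$

The problem is called nearly separable if few residuals involve more than one group, so that $B$ has few nonzero entries. This property matters for efficiency, but our proofs do not use it. We only need that $H$ is symmetric positive semidefinite and that

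$$\|H\|=\max_s\|J^{(s)}\|^2\le\|J\|^2. \tag{2}$$

## 3 The LMS Method

The damping parameter of [7] is built from the four numbers

$$\begin{aligned}
\hat a_0^k&=\tfrac14\ell_k^2\|H_k\|\|J_k\|\|R_k\|,\\
\hat a_1^k&=\tfrac14\ell_k^2\|J_k\|\|R_k\|+\ell_k\|H_k\|\|J_k\|^2\|R_k\|,\\
\hat a_2^k&=\|H_k\|\|J_k\|^2+\ell_k\|H_k\|\|R_k\|+\ell_k\|J_k\|^2\|R_k\|,\\
\hat a_3^k&=\|J_k\|^2+\ell_k\|R_k\|.
\end{aligned} \tag{3}$$

**Algorithm 1** ([7]). Given $x^0\in\mathbb{R}^N$, $b,c\in(0,1)$ and $0\le\ell_{\min}<\ell_0$, repeat for $k=0,1,\dots$:

1. Set $\mu_k=1+\frac{(1+b)^2}{1-b}\max_{0\le i\le3}\hat a_i^k$.
2. Pick any $\beta_k\in\mathbb{R}$ with $\|\beta_kB_k\|\le b\mu_k/(\|H_k\|+\mu_k)$.
3. Solve the block diagonal system $(H_k+\mu_kI)d^k=(\beta_kB_k-I)g^k$.
4. Starting from $\hat t_k=\min\{1,1/\|I-\beta_kB_k\|\}$, backtrack until the step size $t=t_k$ satisfies
$$F(x^k+td^k)\le F_k+ct\,(g^k)^\top d^k, \tag{4}$$
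and set $x^{k+1}=x^k+t_kd^k$.
5. If $t_k<\hat t_k$, set $\ell_{k+1}=2\ell_k$. Otherwise let $\ell_{k+1}$ be either $\ell_k$ or $\max\{\ell_{\min},\ell_k/2\}$.

In [7] the last choice is made by comparing actual and predicted reduction. Our results hold however it is made.

We call iteration $k$ *full* if $t_k=\hat t_k$, which happens exactly when $\hat t_k$ satisfies (4). By induction $\ell_k>0$ and $\ell_k\ge\ell_{\min}$. Thus $\ell_k$ does not increase at a full iteration, and it doubles at any other. Steps 1 and 2 also give

$$\mu_k\ge1+\|J_k\|^2+\ell_k\|R_k\|,\qquad \|I-\beta_kB_k\|\le2,\qquad \tfrac12\le\hat t_k\le1. \tag{5}$$

## 4 Convergence Analysis

From now on $\{x^k\}$ is generated by Algorithm 1, and $\theta=(1-b)/4$.

### 4.1 Global Convergence

**Assumption 1.** *The map $R$ is continuously differentiable.*

The next lemma combines the computation of [7, Lemmas 2 and 3] with (5).

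**Lemma 1.** *Under Assumption 1, for every $k$,*

*i)* $\ \|d^k\|\le 2\|g^k\|/\mu_k\le2\|J_k\|/\ell_k$,

*ii)* $\ -(g^k)^\top d^k\ge2\theta\|g^k\|^2/\mu_k\ge\theta\|g^k\|\|d^k\|$.

*Proof.* We have $d^k=-M(I-\beta_kB_k)g^k$, where the symmetric matrix $M=(H_k+\mu_kI)^{-1}$ has its eigenvalues between $1/(\|H_k\|+\mu_k)$ and $1/\mu_k$. Part i) follows from (5) and $\|g^k\|\le\|J_k\|\|R_k\|$. By the choice of $\beta_k$,

$$-(g^k)^\top d^k\ge\Big(\frac1{\|H_k\|+\mu_k}-\frac{\|\beta_kB_k\|}{\mu_k}\Big)\|g^k\|^2\ge\frac{1-b}{\|H_k\|+\mu_k}\|g^k\|^2.$$

Since $\|H_k\|\le\mu_k$ by (2) and (5), this gives the first inequality in ii). The second follows from i). $\square$

The line search therefore terminates: either $d^k$ is a descent direction, or $g^k=d^k=0$. Inserting ii) into (4) gives

$$F_k-F_{k+1}\ \ge\ 2c\theta\,t_k\frac{\|g^k\|^2}{\mu_k}\ \ge\ c\theta\,\|g^k\|\,\|x^{k+1}-x^k\|. \tag{6}$$

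**Theorem 1.** *Under Assumption 1, every accumulation point of $\{x^k\}$ is a stationary point of $F$.*

*Proof.* Suppose that $\bar x$ is an accumulation point with $\delta:=\frac12\|g(\bar x)\|>0$. Since $F_k$ is nonincreasing, $F_k\ge F(\bar x)$ for all $k$. By continuity there is a ball $U=\mathcal B(\bar x,r_0)$ such that

$$\|g(x)\|\ge\delta,\qquad\|g(x)-g(y)\|\le(1-c)\theta\delta\qquad\text{for all }x,y\in U.$$

*Step 1: $x^k\to\bar x$.* Put

$$V_k=\|x^k-\bar x\|+\frac{F_k-F(\bar x)}{c\theta\delta}.$$

If $V_k<r_0$, then $x^k\in U$, so (6) and the triangle inequality give $V_{k+1}\le V_k$. A subsequence of $V_k$ tends to zero, hence so does the whole sequence. In particular $J_k$, $H_k$ and $R_k$ are bounded.

*Step 2: $\ell_k$ is bounded.* Choose $k_0$ with $\|x^k-\bar x\|<r_0/2$ for $k\ge k_0$. By Lemma 1 i) there is $\bar\ell$ such that $\|d^k\|<r_0/2$ whenever $\ell_k\ge\bar\ell$. If $k\ge k_0$ and $\ell_k\ge\bar\ell$, the segment from $x^k$ to $x^k+d^k$ lies in $U$. The mean value theorem and Lemma 1 ii) then give

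$$F(x^k+\hat t_kd^k)-F_k\le\hat t_k\big((g^k)^\top d^k+(1-c)\theta\delta\|d^k\|\big)\le c\,\hat t_k(g^k)^\top d^k,$$

so the iteration is full. Hence $\ell_k\le\max\{\ell_{k_0},2\bar\ell\}$ for all $k\ge k_0$.

*Step 3: contradiction.* By (3) and the first two steps, $\mu:=\sup_k\mu_k$ is finite. Infinitely many iterations are full, since otherwise $\ell_k$ would double forever. By (5) and (6), each full iteration with $k\ge k_0$ lowers $F$ by at least $c\theta\delta^2/\mu$. This contradicts $F\ge0$. $\square$

Theorem 1 contains [7, Theorem 2]. It also contains [7, Theorem 1], because a bounded sequence has an accumulation point.

**Remark 4.1.** The doubling argument in Step 3 also appears in [7, Lemma 8]. There it rests on [7, Lemma 7], which asserts that an iteration is full once $\ell_k$ reaches the Lipschitz constant of $J$. That assertion needs a restriction on $c$. For $R(x)=x$ and $x^0\ne0$ the Jacobian is constant, yet iteration $0$ is full only if $1/(1+\mu_0)\le2(1-c)$, and $\mu_0$ does not depend on $c$. The proof above covers every $c\in(0,1)$.

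### 4.2 Local Convergence

Let $S=\{x:g(x)=0\}$, and fix $x^*\in S$ and $r>0$. The following are Assumptions 3–5 of [7], the first in a local form.

**Assumption 2.** *$J$ is Lipschitz continuous on $\mathcal B(x^*,r)$.*

**Assumption 3.** *For some $\omega>0$, $\ \omega\operatorname{dist}(x,S)\le\|g(x)\|$ on $\mathcal B(x^*,r)$.*

**Assumption 4.** *For some $\sigma>0$, $\ \|(J(x)-J(z))^\top R(z)\|\le\sigma\|x-z\|$ whenever $x\in\mathcal B(x^*,r)$ and $z\in S\cap\mathcal B(x^*,r)$.*

By Assumption 2, $g$ has a Lipschitz constant $L_3>0$ on $\mathcal B(x^*,r)$. The local theorem [7, Theorem 3] assumes in addition that, for some $\eta\in(0,1)$,

$$\eta\omega>\mu_{\max}c_1+L_3\rho_{\max}+(2+c_1)\sigma. \tag{7}$$

Here $0<\mu_{\min}\le\mu_k\le\mu_{\max}$, the number $\rho_{\max}\ge0$ satisfies $\|g^k+(J_k^\top J_k+\mu_kI)d^k\|\le\rho_{\max}\|g^k\|$ for all $k$, and

$$c_1=(1+b)L_3\big(4\lambda^{-2}+\mu_{\min}^{-2}\big)^{1/2}, \tag{8}$$

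where $\lambda$ is the smallest positive eigenvalue of $H(x^*)$. The conclusion is that $\operatorname{dist}(x^k,S)\to0$ linearly and $x^k$ converges to a point of $S\cap\mathcal B(x^*,r/2)$, for every $x^0$ in an explicit ball about $x^*$ of radius at most $r/2$. That theorem is contained in the following statement.

**Proposition 1.** *If Assumptions 1–4, (7) and (8) hold and $x^0\in\mathcal B(x^*,r/2)$, then $x^k=x^0\in S$ for all $k$.*

*Proof.* By (8), $\mu_{\max}c_1\ge L_3$, so (7) gives $\omega>L_3$. A point of $S$ nearest to $x^0$ lies in $\mathcal B(x^*,r)$, hence $\omega\operatorname{dist}(x^0,S)\le\|g^0\|\le L_3\operatorname{dist}(x^0,S)$. Thus $x^0\in S$ and every $d^k$ is zero. $\square$

To obtain a result for iterates that do move, we replace (7) by $\sigma<\omega$. This condition follows from (7) for any value of $c_1\ge0$, and it can be met, for example, whenever $R$ is affine.

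An error bound is known to yield a Polyak-Łojasiewicz inequality [11] if nearby stationary points have equal function values; see [8, 9], where this separation property is a hypothesis. We derive it from $\sigma<\omega$, and show that $x^*$ is a local minimizer. The tools are two standard devices, repeated bisection and a proximal step.

**Lemma 2.** *If Assumptions 1–4 hold with $\sigma<\omega$, then for all $x$ near $x^*$*

$$0\le F(x)-F(x^*)\le\tfrac12L_3\operatorname{dist}(x,S)^2.$$

*Proof.* Fix $\nu\in(\sigma,\omega)$ and put $A=J(x^*)^\top J(x^*)$. For $z\in S$,

$$g(x)=\Big(J(x)^\top\!\int_0^1J(z+u(x-z))\,du\Big)(x-z)+(J(x)-J(z))^\top R(z).$$

The matrix in large parentheses tends to $A$ as $x,z\to x^*$. So there is a ball $W=\mathcal B(x^*,r_1)$, $r_1\le r$, such that

$$\|g(x)-A(x-z)\|\le\nu\|x-z\|\qquad\text{for }x\in W,\ z\in S\cap W. \tag{9}$$

Integrate $g$ from $z$ to $x$, using (9) and $A\succeq0$ for the lower bound and the Lipschitz constant for the upper bound. This gives

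$$-\tfrac12\nu\|x-z\|^2\le F(x)-F(z)\le\tfrac12L_3\|x-z\|^2. \tag{10}$$

*Step 1: $F$ is constant on $S$ near $x^*$.* Let $y,z\in S\cap W$ have midpoint $w$, and let $p\in S$ be nearest to $w$. Apply (9) to $(w,y)$ and $(w,z)$ and add. The terms with $A$ cancel, so $\omega\|p-w\|\le\|g(w)\|\le\frac12\nu\|y-z\|$. By the parallelogram law,

$$\|y-p\|^2+\|p-z\|^2\le\kappa^2\|y-z\|^2,\qquad\kappa:=\sqrt{(1+\nu^2/\omega^2)/2}<1.$$

Now let $z\in S$ with $h:=\|z-x^*\|<(1-\kappa)r_1$. Start from the chain $x^*,z$, and in each round insert such a point $p$ between every two consecutive points. After $n$ rounds the squared lengths of the links sum to at most $\kappa^{2n}h^2$. All points then lie within $(1+\kappa+\dots+\kappa^n)h<r_1$ of $x^*$, so the construction can continue. Applying the lower bound in (10) to each link in both directions gives $|F(z)-F(x^*)|\le\frac12\nu\kappa^{2n}h^2$ for every $n$. Hence $F(z)=F(x^*)$.

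Taking $z$ nearest to $x$ in (10), we obtain on a small closed ball $D\subset W$ centred at $x^*$

$$-\tfrac12\nu\operatorname{dist}(x,S)^2\le F(x)-F(x^*)\le\tfrac12L_3\operatorname{dist}(x,S)^2. \tag{11}$$

*Step 2: $x^*$ is a local minimizer.* For $x\in D$, let $p$ minimize $y\mapsto F(y)+\frac12\omega\|y-x\|^2$ over $D$. When $x=x^*$, (11) shows that this function is strictly larger on the boundary of $D$ than at $x^*$. By continuity and compactness the same holds for $x$ near $x^*$. Then $p$ is interior, so $g(p)=\omega(x-p)$, and Assumption 3 gives $\operatorname{dist}(p,S)\le\|x-p\|$. By (11),

$$F(x)\ge F(p)+\tfrac12\omega\|p-x\|^2\ge F(x^*)+\tfrac12(\omega-\nu)\|p-x\|^2\ge F(x^*).\qquad\square$$

For the rate we take, as usual, backtracking by a fixed factor $\tau\in(0,1)$. The first half of the next proof is the argument of [1].

**Theorem 2.** *Let Assumptions 1–4 hold with $\sigma<\omega$. There are $\varepsilon,C>0$ and $q\in(0,1)$ such that, for every $x^0\in\mathcal B(x^*,\varepsilon)$, the iterates converge to some $\bar x\in S\cap\mathcal B(x^*,r/2)$ and satisfy*

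$$0\le F_{k+1}-F(x^*)\le q^2\big(F_k-F(x^*)\big),\qquad\operatorname{dist}(x^k,S)\le\|x^k-\bar x\|\le Cq^k\operatorname{dist}(x^0,S).$$

*Proof.* If $J(x^*)=0$, then (9) and Assumption 3 give $\omega\operatorname{dist}(x,S)\le\nu\operatorname{dist}(x,S)$ near $x^*$. All nearby points are then stationary and the claim is trivial.

Otherwise choose an open ball $U\subset\mathcal B(x^*,r/2)$ centred at $x^*$ on which Lemma 2 holds and $\|J\|\ge\alpha>0$. On $U$ the function $\varphi=\sqrt{F-F(x^*)}$ satisfies

$$\varphi(x)\le\sqrt{L_3/2}\,\operatorname{dist}(x,S)\le C_0\|g(x)\|,\qquad C_0=\sqrt{L_3/2}\,/\omega. \tag{12}$$

*Step 1: convergence.* For $x^k\in U$, Lemma 1 i) gives $\|d^k\|\le2L_3\|x^k-x^*\|$. So there is $r_2>0$ such that the segment from $x^k$ to $x^k+d^k$ lies in $U$ whenever $\|x^k-x^*\|<r_2$. For such $k$, combining $F_k-F_{k+1}\le2\varphi_k(\varphi_k-\varphi_{k+1})$ with (6) and (12) gives

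$$\|x^{k+1}-x^k\|\le C_1(\varphi_k-\varphi_{k+1}),\qquad C_1=2C_0/(c\theta). \tag{13}$$

(If $\varphi_k=0$, then $x^k$ is a local minimizer and both sides vanish.) Thus $\|x^k-x^*\|+C_1\varphi_k$ cannot increase while it is below $r_2$. Choose $\varepsilon$ so that it is below $r_2$ at $k=0$. Then (13) holds for all $k$, so $x^k$ converges to some $\bar x\in U$ with $\|x^k-\bar x\|\le C_1\varphi_k$. By Theorem 1, $\bar x\in S$.

*Step 2: rate.* Lemma 1 gives $\|d^k\|^2\le-2(g^k)^\top d^k/(\theta\mu_k)$. Hence, for $0<t\le1$,

$$F(x^k+td^k)-F_k\le t(g^k)^\top d^k+\tfrac12L_3t^2\|d^k\|^2\le\Big(1-\frac{L_3t}{\theta\mu_k}\Big)t(g^k)^\top d^k.$$

Such a $t$ satisfies (4) if $t\le\mu_k/\bar\mu$, where $\bar\mu=L_3/((1-c)\theta)$. It follows that $t_k\ge\min\{\frac12,\tau/\bar\mu\}$, and that every iteration with $\mu_k\ge\bar\mu$ is full.

Put $\psi_k=\ell_k^2\|R_k\|$, so that $\mu_k\ge\hat a_1^k\ge\alpha\psi_k/4$. Since $\|R_k\|$ is nonincreasing, $\psi_{k+1}\le\psi_k$ at a full iteration, and $\psi_{k+1}\le4\psi_k\le16\bar\mu/\alpha$ at any other. Therefore $\psi_k$ and $\ell_k\|R_k\|=(\psi_k\|R_k\|)^{1/2}$ are bounded uniformly in $k$ and $x^0$. By (3), so is $\mu_k$.

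Now (6) and (12) give

$$\varphi_k^2-\varphi_{k+1}^2\ge\frac{2c\theta t_k}{C_0^2\mu_k}\varphi_k^2\ge(1-q^2)\varphi_k^2$$

for a fixed $q\in(0,1)$. This is the first estimate. The second follows from $\|x^k-\bar x\|\le C_1q^k\varphi_0$ and (12). $\square$

**Remark 4.2.** Theorem 2 gives a Q-linear rate for the values and an R-linear rate for the distances. It still applies if one keeps (7) but replaces (8) by any $c_1$ with $\|d^k\|\le c_1\operatorname{dist}(x^k,S)$. In that case the one-step factor $\eta$, which is derived in [7] for unit steps, is also recovered for such steps. Indeed, (9) at $x^k$ and $x^k+d^k$, with $z$ nearest to $x^k$, gives

$$\begin{aligned}\omega\operatorname{dist}(x^k+d^k,S)&\le\|g^k+Ad^k\|+(2+c_1)\nu\operatorname{dist}(x^k,S)\\&\le\big(\mu_{\max}c_1+L_3\rho_{\max}+c_1\|A-J_k^\top J_k\|+(2+c_1)\nu\big)\operatorname{dist}(x^k,S).\end{aligned}$$

By (7), the last coefficient is below $\eta\omega$ once $\nu-\sigma$ and $\varepsilon$ are small.

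## 5 Conclusions

Global convergence of LMS follows from the two bounds of Lemma 1 and the rule that $\ell_k$ doubles exactly when the first trial step fails. Continuous differentiability of the residuals is enough, for all admissible parameters and every partition of the variables. Under the standard local assumptions, $\sigma<\omega$ suffices for linear convergence, with no condition on the size of the discarded blocks.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531–547.

[2] R. Behling, D. S. Gonçalves, S. A. Santos, Local convergence analysis of the Levenberg-Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition, *J. Optim. Theory Appl.* 183 (2019), 1099–1122.

[3] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

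[4] R. Filippozzi, E. Boos, D. S. Gonçalves, F. S. V. Bazán, Convergence analysis of Levenberg-Marquardt method with singular scaling for nonzero residue nonlinear least-squares problems, arXiv:2408.10370, 2024.

[5] L. Fodor, D. Jakovetić, N. Krejić, G. Malaspina, Parallel inexact Levenberg-Marquardt method for nearly-separable nonlinear least squares, arXiv:2312.09064, 2023.

[6] E. W. Karas, S. A. Santos, B. F. Svaiter, Algebraic rules for computing the regularization parameter of the Levenberg-Marquardt method, *Comput. Optim. Appl.* 65 (2016), 723–751.

[7] N. Krejić, G. Malaspina, L. Swaenen, Splitted Levenberg-Marquardt method for large-scale sparse problems, arXiv:2206.05188, 2022. Journal version: A split Levenberg-Marquardt method for large-scale sparse problems, *Comput. Optim. Appl.* (2023), doi:10.1007/s10589-023-00460-9.

[8] G. Li, T. K. Pong, Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.* 18 (2018), 1199–1232.

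[9] Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993), 157–178.

[10] J. J. Moré, Recent developments in algorithms and software for trust region methods, in *Mathematical Programming: The State of the Art*, Springer, 1983, 258–287.

[11] B. T. Polyak, Gradient methods for the minimisation of functionals, *USSR Comput. Math. Math. Phys.* 3 (1963), 864–878.
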